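# A Nonlocal Weighted Nuclear Norm Denoiser Is Nearly Minimax on Textured Cartoon Images, Where Shrinkage in Any Fixed Basis Is Not

Claude

*Autonomous unpublished manuscript*

**Abstract** Weighted nuclear norm minimization (WNNM) restores an image by grouping similar patches and shrinking the singular values of each group. We prove an oracle inequality for a complete polynomial-time algorithm of this kind. It keeps the WNNM shrinkage rule, modifies the matching and grouping steps, and uses no dictionary. We apply the inequality to textured cartoons in two and three dimensions. Their regions have $C^\alpha$ boundaries, $1<\alpha\le2$, and carry boundedly many smoothly modulated sinusoids with unknown, separated frequencies. They are seen through an unknown Gaussian blur of pixel size. Away from the frame, the algorithm estimates the noise-free image at the minimax rate up to logarithmic factors. This holds for Gaussian noise of any known level from constant upward, even with a fixed fraction of pixels missing at random. For $n\times n$ images with $C^2$ edges and amplitudes and constant noise, the rate is $n^{-4/3}$. In contrast, we prove that coefficientwise estimation in any fixed orthonormal basis has worst-case error at least of order $n^{-1}$, already for one sinusoid cut by a straight edge.

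**Keywords** Low rank analysis · Weighted nuclear norm · Nonlocal denoising · Minimax estimation

## 1 Introduction

Nonlocal low rank methods stack similar patches of a noisy image into a matrix, shrink its singular values, and average the results back into the image. A prominent example is the WNNM denoiser of Gu et al. (2017). For each group $Y$ it solves

$$\min_X\ \tfrac12\|Y-X\|_F^2+\sum_i w_i\,\mathrm{sv}_i(X),\tag{1}$$

where $\mathrm{sv}_i$ is the $i$-th singular value and the weights are updated in inverse proportion to $\mathrm{sv}_i(X)$. Gu et al. solved this problem in closed form and obtained state-of-the-art results in denoising and inpainting.

Their theory concerns optimization over one matrix. It leaves open the question behind the experiments: is a representation learned from the patches of a single noisy image statistically efficient, and can it do something that a well-designed fixed transform cannot? Answering this means analysing groups that are selected from noisy data and whose overlapping patches share their noise.

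We answer both parts for images in which smooth edges separate textures. This setting is harder than edges or textures alone. The two sides of an edge may have the same brightness, and patches along the edge may be far apart in Euclidean distance because the phases of the textures differ. Our results are the following.

First, we give an algorithm that alternates matching, WNNM shrinkage and aggregation. For every bounded image, its risk is bounded up to logarithms by the cost of the best local approximation by low rank patch matrices and straight textured edges (Theorem 1).

Second, we determine the minimax risk over textured cartoons up to logarithms and show that the algorithm attains it (Theorem 2). The assumptions are $C^\alpha$ edges with $1<\alpha\le 2$, boundedly many separated frequencies, Gaussian blur of pixel size, and Gaussian noise of known level. Junctions, arbitrarily weak contrast and randomly missing pixels are allowed.

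Third, we show that no fixed basis can match this by coefficientwise shrinkage (Theorem 3). For a sinusoid cut by a straight edge, at constant noise level, every orthonormal basis gives worst-case mean squared error at least $c/n$. The low rank algorithm has error $n^{-2}$ up to logarithms.

The algorithm is a modification of the published WNNM denoiser, and we make no claim about the published code. Section 2 reviews earlier work. Section 3 presents the algorithm and the oracle inequality. Sections 4 and 5 treat textured cartoons and fixed transforms. Section 6 discusses limitations and Section 7 concludes. All proofs are in the Appendix.

## 2 Related Work

One line of work designs a representation for each kind of structure. Minimax theory for edges was developed by Korostelev and Tsybakov (1993). Wedgelets (Donoho 1999) and curvelets (Candès and Donoho 2004) are nearly optimal for $C^2$ edges, and wave atoms (Demanet and Ying 2007) are adapted to oscillatory textures. Juditsky and Nemirovski (2009) adapt to unknown local harmonic structure through data-driven filters. Donoho (1993) studied how well any orthonormal basis can perform on a given function class.

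A second line exploits self-similarity, as in nonlocal means (Buades et al. 2005), BM3D (Dabov et al. 2007) and low rank methods (Dong et al. 2013; Gu et al. 2017). Arias-Castro et al. (2012) derived rates for nonlocal means on cartoons and periodic patterns. Maleki et al. (2012) proved a lower bound of order $n^{-1}$ for nonlocal means at a sharp edge, under conditions on its tuning. Maleki et al. (2013) obtained faster rates on piecewise constant images with explicitly oriented neighbourhoods. Wang et al. (2026) give convergence and oracle error bounds for reweighted singular value shrinkage of an observed matrix. We know of no earlier minimax theorem for a nonlocal low rank method on images with edges.

Several ingredients below are borrowed. Ordering patches by similarity is due to Ram et al. (2013), and matching the rows of a patch group to Hou et al. (2020). Gavish and Coifman (2012) organize matrices by trees on their rows and columns. Our tree is a cover tree (Beygelzimer et al. 2006), and our block partitions resemble hierarchical matrices (Hackbusch 1999). Averaging a low rank Hankel approximation goes back to Cadzow (1988). Refining an order with fresh samples appears in noisy sorting (Mao et al. 2018).

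## 3 Weighted Nuclear Norm Minimization on Ordered Patch Matrices

### 3.1 Observation Model

Let $D\in\{2,3\}$, let $n$ be a power of two, and put $\Lambda=\{0,\dots,n-1\}^D$ and $\Lambda^+=\{-n,\dots,2n-1\}^D$. An image is a function $u:\Lambda^+\to[-1,1]$. Images and data are extended by zero outside $\Lambda^+$. Errors are measured on $\Lambda$, which avoids effects of the frame. We write $\|f\|_S^2=\sum_{x\in S}|f(x)|^2$.

The noisy image is $y=u+\sigma G$, where $G$ is standard Gaussian white noise on $\Lambda^+$. Each pixel is observed independently with probability $\kappa$, so $\kappa=1$ is denoising and $\kappa<1$ is inpainting. We fix a sufficiently large constant $A$ and assume that $\sigma$ and $\kappa$ are known, with

$$1/A\le\sigma\le n^{D/2},\qquad 1/A\le\kappa\le1 .$$

Constants depend only on $A$, $D$ and the smoothness indices. We write $X\lesssim Y$ for $X\le CY$, and $X\lessapprox Y$ for $X\le C(\log n)^CY$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. Throughout, $n$ is large and

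$$L=\lceil\log^2n\rceil,\qquad T=D\log_2n,\qquad K=2T+1 .$$

We split the data into $K$ independent copies by Gaussian randomization (Nemirovski 2000). At each pixel, draw independent standard normals $G_1,\dots,G_K$ with average $\bar G$. Also draw independent Bernoulli$(\kappa/K)$ variables $I_1,\dots,I_K$, coupled to the mask so that all vanish if the pixel is missing. This coupling exists because the probability that some $I_k$ equals 1 is at most $\kappa$. Set

$$y_k=\frac K\kappa\,I_k\left(y+\sigma\sqrt K\,(G_k-\bar G)\right).$$

The bracketed variables are jointly Gaussian with covariance $K\sigma^2 I$. Hence the variables $z_k(x)=y_k(x)-u(x)$ are centred and independent over $k$ and $x$. Conditioning on $I_k$ and applying Hoeffding's lemma gives

$$\mathbb E e^{\theta z_k(x)}\le e^{\theta^2\sigma_0^2/2},\qquad \sigma_0=\frac K\kappa\sqrt{K\sigma^2+1}.\tag{2}$$

Put $\tau=\sigma_0\log n$, so that $\tau\lessapprox\sigma$.

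### 3.2 Weighted Shrinkage of a Group

We use the closed form of the reweighting scheme for (1), given in Remark 1 of Gu et al. (2017), with their parameters $C=\lambda^2$ and $\varepsilon\to0$:

$$\eta_\lambda(t)=\frac{t+\sqrt{t^2-4\lambda^2}}{2}\quad\text{if }t\ge2\lambda,\qquad \eta_\lambda(t)=0\quad\text{otherwise}.\tag{3}$$

For a matrix $Y$, we obtain $\eta_\lambda(Y)$ by applying (3) to its singular values. The following bound is of a standard type (Bunea et al. 2011).

**Lemma 1** *If $\|Z\|_{\rm op}\le\lambda$, then for every real or complex matrix $H_0$,*

$$\|\eta_\lambda(H+Z)-H\|_F^2\le18\lambda^2\operatorname{rank}H_0+10\|H-H_0\|_F^2 .$$

### 3.3 Matching and Ordering the Patches

Let $S=x_S+\{0,\dots,s-1\}^D$ be a dyadic cube. Put $Q=\{-s,\dots,s-1\}^D$ and $M=|Q|$. The *patch matrix* of a function $f$ at $S$ is

$$H_S[f](p,q)=f(x_S+p+q),\qquad p,q\in Q .$$

One index selects a patch and the other selects a pixel within it. The matrix is symmetric, so one ordering of $Q$ serves for both.

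Singular values do not change when the patches of a group are mixed orthogonally. We give the matching distance the same invariance. For $e\in\mathbb Z^D$ with $|e|_\infty\le L$, define $g(e)>0$ by

$$g(e)^2=\prod_{i=1}^D4^{-L}\binom{2L}{L+e_i}.$$

Given a pilot image $f$, stack the patches near $p$ into the matrix

$$W_p[f](q,e)=g(e)\,f(x_S+p+q+e),\qquad |q|_\infty\le10s,\quad|e|_\infty\le L .$$

We compare two stacks by the Procrustes distance (Schönemann 1966):

$$d(W,W')^2=\min_{O\text{ unitary}}\|W-W'O\|_F^2=\|W\|_F^2+\|W'\|_F^2-2\|W^*W'\|_* .\tag{4}$$

This is a pseudometric, and $d(W,W')\le\|W-W'\|_F$. Write $d_f(p,p')=d(W_p[f],W_{p'}[f])$.

To order $Q$, start from $\mathcal N_{-1}=Q$. For $j=0,1,\dots$, let $\mathcal N_j$ be a maximal subset of $\mathcal N_{j-1}$ whose pairwise distances exceed $2^j$. Give each element of $\mathcal N_{j-1}$ a nearest element of $\mathcal N_j$ as its parent. Stop when one element remains, and list $Q$ in depth-first order of this tree.

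For each power of two $m\le M$, cut the list into consecutive *runs* of length $m$. A *block* $B$ is a product of two runs of the same length $m_B$. The blocks form a quadtree on $Q\times Q$.

### 3.4 Denoising Algorithm

**Algorithm 1** (Ordered WNNM)

1. For each $s\in\{1,2,4,\dots,n\}$, set $\hat u^s_0=0$. For $t=1,\dots,T$ and each dyadic cube $S\subset\Lambda^+$ of side $s$:
   - *Match.* Order $Q$ using the pilot $f=\hat u^s_{t-1}$.
   - *Shrink.* For every block $B$, put $\lambda_B=\tau\sqrt{m_B}$ and $X_B=\eta_{\lambda_B}(H_S[y_{2t-1}]|_B)$.
   - *Choose the groups.* Find the partition of $Q\times Q$ into blocks that minimizes $\sum_B\big(\|H_S[y_{2t}]|_B-X_B\|_F^2+\lambda_B^2\big)$. Assemble its $X_B$ into a matrix $X$.
   - *Aggregate.* For $x\in S$, let $\hat u^s_t(x)$ be the average of $X(p,q)$ over $x_S+p+q=x$, clipped to $[-1,1]$.
2. Find the partition of $\Lambda$ into dyadic cubes that minimizes $\sum_S\big(\|y_K-\hat u_T^{s(S)}\|_S^2+\tau^2\big)$, where $s(S)$ is the side of $S$. Output $\hat u=\hat u_T^{s(S)}$ on each $S$.

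Both minimizations are dynamic programs on trees, so the running time is polynomial in $n$. Apart from the data, the algorithm uses only $n$, $\sigma$ and $\kappa$.

### 3.5 The Oracle Inequality

A *blur* is a centred Gaussian density $\varphi$ on $\mathbb R^D$ with covariance $A^{-1}I\preceq\Gamma\preceq AI$. A *frequency set* consists of at most $A$ vectors $\omega_j$ with $|\omega_j|\le A$, any two of which are at least $1/A$ apart modulo $2\pi\mathbb Z^D$. Write $\chi_j(x)=e^{i\langle\omega_j,x\rangle}$.

An *edge model* is a function $v=\varphi*V$, where

$$V(x)=\sum_j\chi_j(x)\big(c_j+a_j\mathbf 1\{\langle\nu,x\rangle\ge b\}\big).\tag{5}$$

Here $|\nu|=1$, $b\in\mathbb R$, and $c_j,a_j$ are complex numbers of modulus at most $A$. Its *contrast* is $a=(\sum_j|a_j|^2)^{1/2}$.

Let $S^+$ and $S^*$ be the sets of pixels within sup-distance $12s$ and $13Ts$ of $x_S$, respectively. Near an edge, the distance (4) ignores the phases of the textures and measures displacement across the edge.

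**Lemma 2** *Let $s\ge L$ and choose coordinates with $x_S=0$. Let $v$ be an edge model with $a>0$ and $|b|\le5s$, and let $|f|\le1$. Put*

$$t_p=\langle\nu,p\rangle,\qquad\rho=a\,s^{(D-1)/2},\qquad\varepsilon=C_1\big(\rho\sqrt L+\|f-v\|_{S^+}+1\big),$$

*where $C_1\ge1$ is a suitable constant. Then for all $p,p'\in Q$,*

$$c\rho|t_p-t_{p'}|^{1/2}-\varepsilon\le d_f(p,p')\le C\rho|t_p-t_{p'}|^{1/2}+\varepsilon .\tag{6}$$

The resulting order need not be monotone in $t_p$. It nevertheless exposes a partition into blocks of low rank whose total side length is small.

**Lemma 3** *In the setting of Lemma 2, fix $\zeta\in(0,1)$ and put $h=\max(L,\zeta\varepsilon^2/\rho^2)$. There is a partition of $Q\times Q$ into blocks with $\sum_Bm_B\lesssim M\log^3n$, in which each block is a disjoint union of $O(\log^2n+1/\zeta)$ product sets. On each product set, one of the following holds throughout:*

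$$t_p+t_q-b>L,\qquad t_p+t_q-b<-L,\qquad|t_p+t_q-b|\le2h .$$

Matching alone locates the edge to within $\varepsilon^2/\rho^2$ pixels. Lemma 3 shows that low rank approximation gains a further factor $\zeta$, until the scale $L$ is reached. Iterating therefore reduces the error geometrically. To state the outcome, define

$$c_{\rm rank}(S)=\min_{H_0}\Big\{\sigma^2\operatorname{rank}H_0+\frac1M\|H_S[u]-H_0\|_F^2\Big\},\qquad c_{\rm edge}(S)=\inf_{\text{edge models }v}\|u-v\|_{S^*}^2 .$$

**Theorem 1** *In the model of Sect. 3.1, for every image $u$,*

$$\mathbb E\|\hat u-u\|_\Lambda^2\lessapprox\min_{\mathcal S}\sum_{S\in\mathcal S}\Big(\sigma^2+\min\{c_{\rm rank}(S),c_{\rm edge}(S)\}\Big),$$

*where $\mathcal S$ ranges over the partitions of $\Lambda$ into dyadic cubes.*

The proofs are in Appendices 8.1–8.4. In particular, learning a straight edge between two textures costs only polylogarithmically many degrees of freedom, however long the edge is.

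## 4 Denoising and Inpainting of Textured Cartoons

Let $1<\alpha\le2$ and $\beta\ge1$. A vector-valued function $f=(f_j)$ on $\mathbb R^D$, with complex components, is an *$(\alpha,\beta)$-cartoon* if there are closed sets $\mathcal E$ (edges) and $\mathcal J$ (junctions) with the following properties.

- **(C1)** For $0<\delta\le1$, the parts of $\mathcal E$ and $\mathcal J$ in $[-1,2]^D$ can be covered by $A\delta^{1-D}$ and $A\delta^{2-D}$ balls of radius $\delta$, respectively.
- **(C2)** On each ball disjoint from $\mathcal E$, the Hölder $C^\beta$ norm of $f$ is at most $A$.
- **(C3)** For $x\in\mathcal E$, on the ball about $x$ of radius $\min(1,\operatorname{dist}(x,\mathcal J))/A$ we have $f=f^0+f^1\mathbf 1_E$. Here $f^0$ and $f^1$ are $A$-Lipschitz and bounded by $A$. For some unit vector $\nu$, the set $E$ differs from $\{x':\langle\nu,x'-x\rangle\ge0\}$ only where $|\langle\nu,x'-x\rangle|\le A|x'-x|^\alpha$.

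In the plane, this includes piecewise $C^\beta$ functions whose edges are finitely many $C^\alpha$ curves meeting at nonzero angles.

The class $\mathcal T(\alpha,\beta)$ of *textured cartoons* consists of the images

$$u=(\varphi*U)|_{\Lambda^+},\qquad U(x)=\sum_jf_j(x/n)\chi_j(x)\in[-1,1],$$

over all blurs, frequency sets and $(\alpha,\beta)$-cartoons. The single frequency zero gives ordinary cartoons. An amplitude may vanish on a region, so different regions can carry different textures.

Put $N=n^D/\sigma^2$ and

$$k_s=N^{\frac1{D+2\beta}},\qquad k_e=\min\Big\{N^{\frac1{D-1+\alpha}},\ (nN)^{\frac1{D-1+2\alpha}}\Big\},\qquad\mathcal R=\frac{k_s^D+k_e^{D-1}}N .$$

**Theorem 2** *In the model of Sect. 3.1, for $1<\alpha\le2$ and $\beta\ge1$,*

$$\mathcal R\ \lesssim\ \inf_{\tilde u}\sup_{u\in\mathcal T(\alpha,\beta)}\frac{\mathbb E\|\tilde u-u\|^2_\Lambda}{n^D}\ \le\ \sup_{u\in\mathcal T(\alpha,\beta)}\frac{\mathbb E\|\hat u-u\|^2_\Lambda}{n^D}\ \lessapprox\ \mathcal R,$$

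*where the infimum is over all estimators.*

For $D=\alpha=\beta=2$ we have $\mathcal R\asymp(\sigma/n)^{4/3}$ throughout the noise range. This is the familiar curvelet rate for untextured cartoons, so the unknown textures cost at most logarithmic factors.

The second term in $k_e$ applies when the edge can be located to within less than a pixel. Such displacements enter the loss quadratically. For $\sigma=1$ and $\alpha=2$, the rate is $n^{-7/5}$ in the plane when $\beta\ge7/3$, and $n^{-5/3}$ for $D=3$ when $\beta\ge2$.

The same algorithm also handles strongly warped textures of the kind for which wave atoms were designed.

**Corollary 1** *Let $D=2$ and $\sigma\le A$. Consider the images $u(x)=\sum_{j\le A}a_j(x/n)\cos(n\psi_j(x/n))$ with $\|a_j\|_{C^1}\le A$ and $\|\psi_j\|_{C^3}\le A$. Uniformly over this class, $n^{-2}\,\mathbb E\|\hat u-u\|_\Lambda^2\lessapprox n^{-1}$. This is minimax up to logarithms.*

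The proofs are in Appendices 8.5 and 8.6.

## 5 Comparison with Fixed Transforms

One might hope for a basis that combines the merits of curvelets and wave atoms, and in which thresholding attains Theorem 2. There is none.

Let $D=2$ and $\kappa=1$, and let $\varphi$ be the standard Gaussian. Let $\mathcal H$ be the set of images $\varphi*U$ with

$$U(x)=\cos(\langle\omega,x\rangle+\vartheta)\,\mathbf 1\{\langle\nu,x\rangle\ge b\},\qquad\omega\in[1,2]^2 .$$

These images are edge models, and they belong to every $\mathcal T(\alpha,\beta)$.

**Theorem 3** *Let $(\psi_i)$ be any orthonormal basis of $\mathbb R^\Lambda$, and let $\tilde u=\sum_i\delta_i(\langle y,\psi_i\rangle)\psi_i$ for arbitrary measurable functions $\delta_i$. Then*

$$\sup_{u\in\mathcal H}\frac{\mathbb E\|\tilde u-u\|_\Lambda^2}{n^2}\gtrsim\frac1n,\qquad\text{whereas}\qquad\sup_{u\in\mathcal H}\frac{\mathbb E\|\hat u-u\|_\Lambda^2}{n^2}\lessapprox\frac{\sigma^2}{n^2}.$$

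*Moreover, every Parseval frame $(\psi_i)$ of $\mathbb R^\Lambda$ satisfies*

$$\sup_{u\in\mathcal H}\ \frac1{n^2}\sum_i\min\big(\langle u,\psi_i\rangle^2,\sigma^2\|\psi_i\|^2\big)\gtrsim\frac1n .\tag{7}$$

The constants do not depend on the basis or frame. The left side of (7) is the ideal risk on which the usual guarantees for frame thresholding rest.

The proof, in Appendix 8.7, compares the second and fourth moments of the correlation between a fixed vector and a random modulated strip. It shows that moving the edge by one pixel spreads a constant fraction of the change over coefficients too small to be estimated individually.

## 6 Discussions

Algorithm 1 differs from the denoiser of Gu et al. (2017) in several ways. It matches patches up to orthogonal mixing, and it groups pixel positions as well as patches. It selects patch and group sizes locally. It also uses a fresh copy of the data in each round, in place of iterative regularization. Its logarithmic factors and running time are large, and we have not tested it numerically.

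The proof uses only that $\eta_\lambda$ vanishes below $2\lambda$ and moves each singular value by at most $2\lambda$. Uniform soft thresholding has these properties too. Thus the rates come from grouping and low rank approximation, and they do not quantify the advantage of unequal weights.

The class $\mathcal T(\alpha,\beta)$ excludes thin lines, tangent edges and nearly equal frequencies. We prove no improvement for $\alpha>2$. Theorem 3 does not cover adaptive choice of a basis or joint estimation of coefficients. An estimator tailored to $\mathcal H$ could, for example, search over $\omega$, $\nu$ and $b$. Algorithm 1 achieves its accuracy without such a search.

## 7 Conclusion

We analysed a nonlocal WNNM algorithm from noisy pixels to final estimate. In the stated model it is minimax up to logarithms for edges between unknown textures, with or without missing pixels. At constant noise level in the plane, it beats coefficientwise estimation in every fixed orthonormal basis by a power of $n$.

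## 8 Appendix

### 8.1 Proof of Lemma 1

Let $X=\eta_\lambda(H+Z)$, $k=\operatorname{rank}H_0$ and $R=H-H_0$. Since $0\le t-\eta_\lambda(t)\le2\lambda$, we have $\|X-H\|_{\rm op}\le3\lambda$.

If $\mathrm{sv}_i(X)>0$, then $\mathrm{sv}_i(H)\ge\lambda$. Weyl's inequality $\mathrm{sv}_{k+i}(H)\le\mathrm{sv}_i(R)$ therefore gives $\operatorname{rank}X\le k+\|R\|_F^2/\lambda^2$. Let $\Pi$ project onto the sum of the column spaces of $X$ and $H_0$. Then

$$\|X-H\|_F^2=\|\Pi(X-H)\|_F^2+\|\Pi^\perp R\|_F^2\le9\lambda^2\big(2k+\|R\|_F^2/\lambda^2\big)+\|R\|_F^2.\qquad\square$$

### 8.2 Proof of Lemma 2

*Properties of edge models.* Put $\hat\varphi_j=\exp(-\omega_j^T\Gamma\omega_j/2)\asymp1$. Convolving (5) gives

$$v(x)=\sum_j\chi_j(x)\big(c_j\hat\varphi_j+a_jF_j(\langle\nu,x\rangle-b)\big),$$

where $F_j(-\infty)=0$, $F_j(+\infty)=\hat\varphi_j$, and

$$F_j'(t)=\frac{\hat\varphi_j}{\sqrt{2\pi\,\nu^T\Gamma\nu}}\exp\Big(-\frac{(t+i\nu^T\Gamma\omega_j)^2}{2\,\nu^T\Gamma\nu}\Big).$$

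Let $c_j^-=c_j\hat\varphi_j$, $c_j^+=(c_j+a_j)\hat\varphi_j$ and $v_\pm=\sum_jc_j^\pm\chi_j$. Then:

- **(E1)** $\sum_j|c_j^+-c_j^-|^2\asymp a^2$.
- **(E2)** $|v-v_\pm|\lesssim a$ everywhere, and $v-v_\pm$ is negligible where $\pm(\langle\nu,x\rangle-b)>L$.
- **(E3)** Where $|\langle\nu,x\rangle-b|\le2L$, $v$ differs negligibly from $v_0=\sum_j\chi_j(x)P_j(\langle\nu,x\rangle)$, for polynomials $P_j$ of degree $O(L^2)$.

For (E3), note that $F_j$ is entire with $|F_j(z)|\le Ce^{C|z|^2}$. By Cauchy's estimate on $|z|=4L$, its Taylor polynomial of degree $k$ has error $O(e^{16CL^2}2^{-k})$ on $[-2L,2L]$.

We also use that a slab of width $\delta$ contains $O(s^{D-1}(\delta+1))$ lattice points of any cube of side $O(s)$.

*Ideal stacks.* The unit row vectors $(g(e)\chi_j(e))_e$ have inner products $\prod_i\cos^{2L}((\omega_j-\omega_k)_i/2)$. These are negligible for $j\ne k$. Hence the vectors are negligibly close to an orthonormal family $(\gamma_j)$.

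Let $\bar W_p$ be the matrix whose row $q$ is $\sum_jc_j^\pm\chi_j(p+q)\gamma_j$, where the sign is $+$ exactly when $\langle\nu,p+q\rangle\ge b$. By (E2), this row differs negligibly from that of $W_p[v]$ unless $|\langle\nu,p+q\rangle-b|\le3L$. In that case it differs by $O(a)$. Also $\|W_p[f-v]\|_F\le\|f-v\|_{S^+}$. Thus

$$\|W_p[f]-\bar W_p\|_F\lesssim\rho\sqrt L+\|f-v\|_{S^+}+1 .$$

Let $\Delta=t_p-t_{p'}\ge0$. By the triangle inequality, it suffices to prove that $d(\bar W_p,\bar W_{p'})^2\lesssim\rho^2(\Delta+1)$ always, and that $d(\bar W_p,\bar W_{p'})^2\gtrsim\rho^2\Delta$ when $\Delta\ge L$.

*Upper bound.* Choose a unitary $O$ with $\chi_j(p')\gamma_jO=\chi_j(p)\gamma_j$ for all $j$. A row of $\bar W_p-\bar W_{p'}O$ vanishes unless the two signs differ. There are $O(s^{D-1}(\Delta+1))$ such rows, each of norm $O(a)$.

*Lower bound.* For $j\ne k$, the average of $\chi_j\bar\chi_k$ over a lattice cube $\mathcal C$ of side $\ell_0$ is $O(1/\ell_0)$. So for a large constant $\ell_0$ and any vectors $w_j$,

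$$\sum_{q\in\mathcal C}\Big|\sum_j\chi_j(q)w_j\Big|^2\ge\tfrac12|\mathcal C|\sum_j|w_j|^2.\tag{8}$$

Given any unitary $O$, put $\xi_j=\chi_j(p)\gamma_j$ and $\xi_j'=\chi_j(p')\gamma_jO$. Row $q$ of $\bar W_p-\bar W_{p'}O$ equals $\sum_j\chi_j(q)w_j$, with

$$w_j=\begin{cases}c_j^-(\xi_j-\xi_j')&\text{if }\langle\nu,q\rangle<b-t_p,\\ c_j^+\xi_j-c_j^-\xi_j'&\text{if }b-t_p\le\langle\nu,q\rangle<b-t_{p'}.\end{cases}$$

Both cut-offs lie in $[-7s,7s]$, and $L\le\Delta\le4s$. Hence each of the two regions contains disjoint cubes of side $\ell_0$ within $|q|_\infty\le10s$, of total size $\gtrsim s^{D-1}\Delta$.

The two values of $w_j$ differ by $(c_j^+-c_j^-)\xi_j$, so their squared norms sum to at least $\frac12|c_j^+-c_j^-|^2$. Now (8) and (E1) give the lower bound. $\square$

### 8.3 Proof of Lemma 3

Let $j_0$ be the least integer with $2^{j_0}\ge2\varepsilon$. If the tree stops below level $j_0$, extend it by single nodes. We consider only levels $j\ge j_0$. There are $O(\log n)$ of them, because $|f|\le1$ makes all distances polynomially bounded. Put $\delta_j=4^j/\rho^2$, and note that $\delta_j\ge L$.

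A descendant $p$ of $c\in\mathcal N_j$ satisfies $d_f(p,c)<2^{j+1}$, so (6) gives $|t_p-t_c|\le C\delta_j$. Distinct $c,c'\in\mathcal N_j$ satisfy $|t_c-t_{c'}|\gtrsim\delta_j$, again by (6). Attach to the node $c$ the interval $J_c$ with centre $t_c$ and radius $(C+1)\delta_j$. It follows that:

- $J_c$ contains $[t_p-L,t_p+L]$ for each descendant $p$;
- each real number lies in $O(1)$ intervals of each level;
- each node above level $j_0$ has $O(1)$ children.

Call the set of descendants of a level-$j_0$ node a *cell*. Cells are contiguous in the order. Call a run *pure* if it lies in one cell and *mixed* otherwise.

The cells met by a mixed run are consecutive. Their union is therefore the disjoint union of the descendant sets of $O(\log n)$ nodes, which we *list* for that run. Indeed, take the maximal nodes whose descendants lie in the union. The parent of any such node is an ancestor of the first or the last cell.

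Fix a length $m$. A mixed run that meets a cell contains the first or last element of that cell. So each node is listed by at most two mixed runs of length $m$. Counted with multiplicity, there are $O((M/m)\log n)$ listed intervals, and each real number lies in $O(\log n)$ of them.

Call a block *critical* if both its runs are mixed and $b\in J+J'$ for some intervals $J,J'$ listed by the first and second run. In that case one of $J$ and $b-J'$ contains the left endpoint of the other. Hence there are $O((M/m)\log^2n)$ critical blocks of side $m$.

Starting from $Q\times Q$, split critical blocks until none remains. Blocks of side one are never critical. Each resulting block is the root or a child of a critical block, so summing over $m$ gives $\sum_Bm_B\lesssim M\log^3n$.

If both runs of a resulting block are mixed, divide them according to their listed nodes. This gives $O(\log^2n)$ product sets. On each of them $b\notin J+J'$, so one of the first two alternatives holds.

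If one run is pure, its values $t_p$ range over an interval of length $O(\delta_{j_0})=O(h/\zeta)$. Divide it into $O(1/\zeta)$ sets, on each of which $t_p\in[t^*,t^*+h]$ for some $t^*$. For each such set, divide the other run according to whether $t^*+t_q-b$ is greater than $L$, less than $-L-h$, or in between. These three cases give the three alternatives. $\square$

### 8.4 Proof of Theorem 1

*Step 1: the noise.* We use the following inequality (Tropp 2012, Corollary 3.7, applied to self-adjoint dilations). Let $z(x)$ be independent variables satisfying (2). Let $E_x$ be fixed $m\times m$ matrices such that $\sum E_xE_x^T$ and $\sum E_x^TE_x$ have norm at most $\mu$. Then

$$\mathbb P\Big(\Big\|\sum_xz(x)E_x\Big\|_{\rm op}\ge\lambda\Big)\le2m\exp\Big(-\frac{\lambda^2}{2\sigma_0^2\mu}\Big).$$

The blocks in round $t$ are independent of $z_{2t-1}$. For a block $B$ of side $m$, let $E_x$ indicate the entries with $x_S+p+q=x$. It has at most one nonzero entry in each row and column, and both sums above equal $mI$. Therefore

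$$\|H_S[z_{2t-1}]|_B\|_{\rm op}\le\lambda_B\tag{9}$$

except with negligible probability.

The error $\Delta_B=X_B-H_S[u]|_B$ is independent of $z_{2t}$. Each pixel occurs at most $m$ times in $B$. Conditionally on the earlier copies, $\langle H_S[z_{2t}]|_B,\Delta_B\rangle$ is thus sub-Gaussian with variance proxy $\sigma_0^2m\|\Delta_B\|_F^2$. Except with negligible probability,

$$2|\langle H_S[z_{2t}]|_B,\Delta_B\rangle|\le\lambda_B\|\Delta_B\|_F\le\tfrac12\big(\|\Delta_B\|_F^2+\lambda_B^2\big).\tag{10}$$

The same bound holds for $z_K$ and $(\hat u^s_T-u)|_S$, with $\tau$ in place of $\lambda_B$.

There are polynomially many such events, and we work on their intersection. Its complement contributes negligibly to the risk, since $|\hat u-u|\le2$.

*Step 2: selection and aggregation.* By (10), the grouping criterion minus the common term $\|H_S[z_{2t}]\|_F^2$ lies between $\frac12$ and $\frac32$ times $\sum_B(\|\Delta_B\|_F^2+\lambda_B^2)$. The selected partition therefore minimizes this sum up to a factor 3.

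Each $x\in S$ has at least $s^D=2^{-D}M$ representations as $x_S+p+q$. Jensen's inequality, (9) and Lemma 1 give, for every block partition and every matrix $H_0$,

$$\|\hat u^s_t-u\|_S^2\lesssim\frac{\tau^2}M\sum_Bm_B\big(1+\operatorname{rank}H_0|_B\big)+\frac1M\|H_S[u]-H_0\|_F^2.\tag{11}$$

In the same way,

$$\|\hat u-u\|^2_\Lambda\le3\min_{\mathcal S}\sum_{S\in\mathcal S}\big(\|\hat u_T^{s(S)}-u\|_S^2+\tau^2\big).\tag{12}$$

Taking a single block in (11) yields $\|\hat u^s_T-u\|^2_S\lessapprox\sigma^2+c_{\rm rank}(S)$. If $s<L$, this is $\lessapprox\sigma^2$, because $M\le(2L)^D$. It remains to prove, for $s\ge L$ and any edge model $v$, that

$$\|\hat u^s_T-u\|_S^2\lessapprox\sigma^2+\|u-v\|_{S^*}^2.\tag{13}$$

*Step 3: one round.* We claim that for every small fixed $\zeta$ and every dyadic cube $S\subset\Lambda^+$ of side $s\ge L$,

$$\|\hat u^s_t-u\|_S^2\le C_\zeta\sigma^2\log^Cn+C\|u-v\|_{S^+}^2+C\zeta\|\hat u^s_{t-1}-v\|_{S^+}^2,\tag{14}$$

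where $C$ does not depend on $\zeta$.

Take $x_S=0$, which only changes $b$ and the phases of the coefficients of $v$. We have $\|H_S[u-v]\|_F^2\le M\|u-v\|^2_{S^+}$. The matrices $H_S[v_\pm]$ have rank at most $A$, and $H_S[v_0]$ has rank $O(L^2)$. If $a=0$ or $|b|>5s$, then $H_S[v]$ is negligibly close to one of $H_S[v_\pm]$, and (11) with a single block proves (14).

Otherwise apply Lemma 3 with $f=\hat u^s_{t-1}$. On product sets of the first and second kind, let $H_0$ agree with $H_S[v_+]$ and $H_S[v_-]$, respectively. On those of the third kind, use $H_S[v_0]$ if $h=L$, and $H_S[v_-]$ if $h>L$. Each block of $H_0$ has rank $O(L^2(\log^2n+1/\zeta))$. The first term of (11) is therefore at most $C_\zeta\sigma^2\log^Cn$.

If $h=L$, then $H_S[v]-H_0$ is negligible by (E2) and (E3).

If $h>L$, then $O(Ms^{D-1}h)$ entries have error $O(a)$ and the rest have negligible error. Up to a negligible term,

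$$M^{-1}\|H_S[v]-H_0\|_F^2\lesssim\rho^2h=\zeta\varepsilon^2 .$$

In this case $\rho^2L<\zeta\varepsilon^2$, while $\varepsilon^2\le3C_1^2(\rho^2L+\|f-v\|^2_{S^+}+1)$. For $\zeta\le1/(6C_1^2)$ these imply $\varepsilon^2\le6C_1^2(\|f-v\|^2_{S^+}+1)$. This proves (14).

*Step 4: iteration.* Fix $S$. Let $\mu_t$ be the maximum of $\|\hat u^s_t-u\|_{S'}^2$ over the dyadic cubes $S'$ of side $s$ with $|x_{S'}-x_S|_\infty\le13(T-t)s$. Cubes outside $\Lambda^+$ have zero error.

For $t\ge1$ and such a cube, $(S')^+$ lies in $S^*$ and is covered by $O(1)$ cubes counted in $\mu_{t-1}$. Fixing $\zeta$ small enough in (14), we obtain

$$\mu_t\le C\sigma^2\log^Cn+C\|u-v\|^2_{S^*}+\tfrac12\mu_{t-1}.$$

Since $2^{-T}\mu_0\le2^{-T}n^D=1\lesssim\sigma^2$, this gives (13). Together with (12), it proves the theorem. $\square$

### 8.5 Proof of Theorem 2

Put $\ell_s=n/k_s$ and $\ell_e=n/k_e$, both at most $n$, and let $\delta(R)=n(R/n)^\alpha$. By definition,

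$$\ell_s^D(\ell_s/n)^{2\beta}=\sigma^2,\qquad\ell_e^{D-1}\min\{\delta(\ell_e),\delta(\ell_e)^2\}=\sigma^2.\tag{15}$$

*Upper bound.* For a cube $S$ of side $s$, let $R=2Ls$ and let $\mathcal B$ be the ball of radius $R$ about $x_S$. It contains $S^*$ with a margin of $L$, so values outside $\mathcal B$ affect blurred values on $S^*$ negligibly.

Starting from $\Lambda$, subdivide cubes until one of the following three conditions holds. In the last two, $S^*\subset\Lambda^+$.

(i) $s\le\max(1,\sigma^{2/D})$. Taking $H_0=0$ gives $c_{\rm rank}(S)\le M\lesssim\sigma^2$.

(ii) $R\le\ell_s/(4A)$ and $\mathcal B$ misses $n\mathcal E$. Replace each $f_j$ by its Taylor polynomial, using (C2). The blurred result is a sum of the $\chi_j$ times polynomials of bounded degree, so its patch matrix has bounded rank. Hence $c_{\rm rank}(S)\lesssim\sigma^2+R^D(R/n)^{2\beta}\lesssim\sigma^2$.

(iii) $R\le\ell_e/(4A)$, $\mathcal B$ contains a point $nx\in n\mathcal E$, and $\operatorname{dist}(x_S,n\mathcal J)>3AR$. Then the chart (C3) at $x$, scaled by $n$, covers $\mathcal B$. Take the edge model with the same blur and frequencies, coefficients $f^0(x)$ and $f^1(x)$, and $b=\langle\nu,nx\rangle$. On $\mathcal B$ we have $|U-V|\lesssim R/n+\mathbf 1_\Sigma$, where $\Sigma$ is a slab of width $O(\delta)$ and $\delta=\delta(R)$.

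The function $\varphi*\mathbf 1_\Sigma$ is $O(\min(1,\delta))$. Its sum along a lattice line in a coordinate direction with $|\nu_i|\ge D^{-1/2}$ is $O(\delta)$. Therefore

$$c_{\rm edge}(S)\lesssim1+R^{D+2}/n^2+R^{D-1}\min(\delta,\delta^2).$$

Since $1\le R\le n$ and $\alpha\le2$, we have $R^3/n^2\le\min(\delta,\delta^2)$. By (15), $c_{\rm edge}(S)\lesssim\sigma^2$.

It remains to count the cubes that are subdivided. At each of the $O(\log n)$ scales they are of three types.

- Those with $R>\ell_s/(4A)$ number $\lessapprox k_s^D$.
- Among the rest, those whose ball meets $n\mathcal E$ and has $R>\ell_e/(4A)$ number $\lessapprox k_e^{D-1}$, by (C1).
- The remaining ones lie within $3AR$ of $n\mathcal J$ and have $s>\sigma^{2/D}$. By (C1) they number $\lessapprox N^{(D-2)/D}$.

The last quantity is 1 for $D=2$, and is $N^{1/3}\le k_e^2$ for $D=3$. So the partition has $\lessapprox k_s^D+k_e^{D-1}$ cubes, and Theorem 1 gives the upper bound.

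*Lower bound.* We may assume $\kappa=1$, and we use Assouad's argument. Suppose the class contains $u_\theta=u_0+\sum_{i\le m}\theta_ih_i$ for all $\theta\in\{0,1\}^m$. Suppose also that $\|h_i\|_{\Lambda^+}\lesssim\sigma$ and that the Gram matrix of the $h_i$ on $\Lambda$ is $\succeq c\sigma^2I$.

Projecting $\tilde u-u_0$ onto the span of the $h_i$ gives an estimate $\tilde\theta$ with $\|\tilde u-u_\theta\|^2_\Lambda\ge c\sigma^2|\tilde\theta-\theta|^2$. Take $\theta$ uniform. Given the other coordinates, estimating $\theta_i$ amounts to testing two Gaussians whose means are $O(\sigma)$ apart. So $\mathbb E(\tilde\theta_i-\theta_i)^2\gtrsim1$, and the risk is $\gtrsim m\sigma^2$.

We apply this with the standard Gaussian blur and the single frequency zero. Let $\psi\ge0$ be a small, smooth, nonzero bump supported in the middle half of the unit cube of the appropriate dimension.

For the smooth part, take $k=\lceil k_s\rceil$ and $f(x)=\sum_i\theta_ik^{-\beta}\psi(kx-i)$, with $i\in\{0,\dots,k-1\}^D$. Then $\|h_i\|^2\asymp(n/k)^Dk^{-2\beta}\asymp\sigma^2$, on both $\Lambda$ and $\Lambda^+$.

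For the edges, take $k=\lceil k_e\rceil$, write $x=(x',x_D)$, and let

$$f(x)=\mathbf 1\Big\{x_D\le\tfrac12+\sum_i\theta_ik^{-\alpha}\psi(kx'-i)\Big\},\qquad i\in\{0,\dots,k-1\}^{D-1}.$$

Now $h_i$ is the blurred indicator of a cap of width $\asymp\ell=n/k$ and height $\asymp\delta=\delta(\ell)$. It satisfies $0\le h_i\lesssim\min(1,\delta)$ and $\sum_xh_i(x)\lesssim\ell^{D-1}\delta$. Also $h_i\gtrsim\min(1,\delta)$ on $\gtrsim\ell^{D-1}\max(1,\delta)$ pixels of $\Lambda$. By (15), $\|h_i\|^2\asymp\sigma^2$ on both domains.

Both families satisfy (C1)–(C3) with $\mathcal J=\emptyset$. In both, the perturbations are at least $n/(2k)\ge n^c$ pixels apart, for some $c>0$. The off-diagonal Gram entries are therefore negligible. The risk is $\gtrsim\sigma^2(k_s^D+k_e^{D-1})=n^D\mathcal R$. $\square$

### 8.6 Proof of Corollary 1

Partition $\Lambda$ into $O(n)$ cubes of side $s\asymp\sqrt n$. On the window of each patch matrix, freeze $a_j$ and replace $\psi_j$ by its quadratic Taylor polynomial. Each entry changes by $O(n^{-1/2})$, which contributes $O(1)$ to $c_{\rm rank}(S)$.

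Each resulting complex exponential is a function of $p$ times a function of $q$ times $\exp(i\,p^T\Theta q/n)$, where $|p^T\Theta q|/n\lesssim1$. Truncating this last exponential series after $L$ terms gives negligible error and rank $O(L^2)$. Thus $c_{\rm rank}(S)\lessapprox1$, and Theorem 1 gives the upper bound.

Taking $\psi_j=0$, the class contains a Lipschitz ball. The bump construction of Appendix 8.5, with $\beta=1$ and without blur, gives the lower bound $c/n$. $\square$

### 8.7 Proof of Theorem 3

For the bound on $\hat u$, partition $\Lambda$ into $O(T^2)$ equal cubes with $S^*\subset\Lambda^+$. Each has $c_{\rm edge}(S)=0$, so Theorem 1 applies.

For the lower bounds, fix a unit vector $\psi\in\mathbb R^\Lambda$ and put $\Psi(x)=\sum_{x'\in\Lambda}\psi(x')\varphi(x-x')$. Then $\langle\varphi*U,\psi\rangle=\int U\Psi$. The Fourier transform is $\hat\Psi(\xi)=\hat\psi(\xi)e^{-|\xi|^2/2}$, with $\hat\psi$ periodic. Hence

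$$\|\Psi\|_2\lesssim1,\qquad\int_{[-\pi,\pi]^2}|\hat\Psi|^2\gtrsim1 .$$

Let $\Sigma=\{x:b\le\langle\nu,x\rangle<b+1\}$, and define

$$X(\omega,\nu,b)=\int_\Sigma\Psi(x)e^{-i\langle\omega,x\rangle}dx .$$

Let $\mu$ be the product of the uniform probability measures on $\omega\in[1,2]^2$ and on the unit circle with Lebesgue measure on $b\in\mathbb R$.

*Second moment.* Plancherel's theorem in $b$ gives

$$\int|X|^2db=\frac1{2\pi}\int_{\mathbb R}|\hat\Psi(\omega+t\nu)|^2\,\frac{\sin^2(t/2)}{(t/2)^2}\,dt .$$

Average over $\nu$ and $\omega$ and pass to polar coordinates. This yields $\int|X|^2d\mu=c\int|\hat\Psi(\xi)|^2k(\xi)\,d\xi$, where

$$k(\xi)=\int_{[1,2]^2}\frac{\sin^2(|\xi-\omega|/2)}{|\xi-\omega|^3}\,d\omega .$$

The function $k$ is continuous and positive. Hence $\int|X|^2d\mu\ge c_1>0$, with $c_1$ independent of $\psi$ and $n$.

*Fourth moment.* Put $F=\Psi\mathbf 1_\Sigma$. Then

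$$\int_{\mathbb R^2}|X|^4d\omega=(2\pi)^2\iiint F(x)F(x+h)F(x+h')F(x+h+h')\,dx\,dh\,dh' .$$

By symmetry we may restrict to $|h'|\le|h|$ at the cost of a factor 2. The integrand is at most

$$\tfrac12F(x)^2F(x+h)^2\mathbf 1_\Sigma(x+h')+\tfrac12F(x+h')^2F(x+h+h')^2\mathbf 1_\Sigma(x).$$

The substitution $(x,h')\mapsto(x+h',-h')$ exchanges the two terms. The set of $h'$ with $|h'|\le|h|$ and $x+h'\in\Sigma$ has area at most $2|h|$. Thus

$$\int_{\mathbb R^2}|X|^4d\omega\lesssim\iint\Psi(x)^2\Psi(x+h)^2\,|h|\,\mathbf 1_\Sigma(x)\mathbf 1_\Sigma(x+h)\,dx\,dh .$$

The integral of $\mathbf 1_\Sigma(x)\mathbf 1_\Sigma(x+h)$ over $b$ and $\nu$ is at most $\mathbb P_\nu(|\langle\nu,h\rangle|\le1)\lesssim1/|h|$. Therefore $\int|X|^4d\mu\lesssim\|\Psi\|_2^4$, which is at most a constant $C_2$.

*Conclusion.* Put $K_0=2C_2/c_1$. The set where $|X|^2>K_0$ contributes at most $c_1/2$ to the second moment. The range $|b|>2n$ contributes negligibly, by the Gaussian decay of $\Psi$. So

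$$\int_{|b|\le2n}|X|^2\mathbf 1\{|X|^2\le K_0\}\,d\mu\ge c_1/4.\tag{16}$$

Let $r\ge0$ be any measurable function satisfying

$$r(\theta)+r(\theta')\ge c(\theta-\theta')^2\quad\text{whenever }(\theta-\theta')^2\le K_0.\tag{17}$$

Up to sign, $\operatorname{Re}X$ is the difference of the coefficients $\langle u,\psi\rangle$ of the two cosine images with offsets $b$ and $b+1$. Likewise, $\operatorname{Im}X$ is the corresponding difference for the two sine images.

Draw $u\in\mathcal H$ with $\omega$ and $\nu$ uniform, $b$ uniform on $[-3n,3n]$, and cosine or sine with equal probability. Then (16) and (17) give

$$\mathbb E\,r(\langle u,\psi\rangle)\gtrsim1/n.\tag{18}$$

The distribution of $u$ does not depend on $\psi$.

For a scalar rule $\delta$ and a standard normal $G$, the risk $r(\theta)=\mathbb E(\delta(\theta+\sigma G)-\theta)^2$ satisfies (17) with a constant independent of $\delta$. Indeed, $r(\theta)+r(\theta')$ is at least $\frac12(\theta-\theta')^2$ times the integral of the minimum of the two normal densities. That integral is bounded below because $\sigma\ge1/A$. Summing (18) over the $n^2$ basis vectors proves the bound for $\tilde u$.

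The function $r(\theta)=\min(\theta^2,\sigma^2)$ also satisfies (17). For a Parseval frame, apply (18) to each $\psi_i/\|\psi_i\|$, multiply by $\|\psi_i\|^2$, and sum using $\sum_i\|\psi_i\|^2=n^2$. This proves (7). $\square$
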